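\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ui}[1]{\|#1\|_{\mathrm{ui}}}

\begin{document}

\begin{center}
\Large\textbf{Horn-type relative perturbation bounds for general Hermitian matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Let $A$ and $E$ be Hermitian, with $A$ possibly singular and indefinite, and let $K$ be the scaled perturbation $|A|^{-1/2}E|A|^{-1/2}$ taken on the range of $A$. Under the usual condition $\|K\|\le1$, we determine every list of positive eigenvalues that $A+E$ can have when $A$ and the eigenvalues of $K$ are given. The negative eigenvalues are determined separately in the same way. The answer is a system of multiplicative Horn inequalities, whose simplest members give the known Weyl-type relative bounds. We also prove Horn-type inequalities that involve eigenvalues of both signs and allow $|A|$ to be replaced by any non-negative 1-Lipschitz function of $A$. For $0<k=\|K\|<1$, they bound the relative errors in all unitarily invariant norms with the best universal constant, $-\log(1-k)/k$. Bounds for singular values follow under the analogous conditions.

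\medskip
\noindent\textbf{Keywords:} Relative perturbation bounds; Horn inequalities; Indefinite matrices; Rank-deficient matrices; Unitarily invariant norms; Singular values

\medskip
\noindent\textbf{AMS subject classification:} 15A18, 15A42, 15A60, 15B57

\section{Introduction}

Relative perturbation theory measures the change in each eigenvalue against the size of that eigenvalue. Let $A$ and $E$ be $n\times n$ complex Hermitian matrices, where $A$ has rank $r\ge1$ and nullity $d=n-r$. Write $A=V_rD_rV_r^*$, where $V_r^*V_r=I$ and $D_r=\diag(\lambda_1,\dots,\lambda_r)$ lists the non-zero eigenvalues in decreasing order. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $A+E$, and put
\begin{equation}\label{eq:K}
K=|D_r|^{-1/2}V_r^*EV_r|D_r|^{-1/2},\qquad k=\|K\|.
\end{equation}
Ma \cite[Theorem 2.1]{Ma}, who writes $k$ as $\|(A^{1/2})^+E(A^{1/2})^+\|$, proved that $k\le1$ implies
\begin{equation}\label{eq:Ma}
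\mu_{i+d}\le\lambda_i+k|\lambda_i|,\qquad \mu_i\ge\lambda_i-k|\lambda_i|\qquad(1\le i\le r).
\end{equation}
This extends the Weyl-type relative bounds for positive definite matrices in \cite{DV,Mat} and for non-singular matrices in \cite{DMM,VS}. Related bounds for selfadjoint operators, which also allow an absolute term, appear in \cite{See,Ves}.

The bound \eqref{eq:Ma} treats one eigenvalue at a time and uses only the norm of $K$. In the absolute theory, Weyl's inequalities are the first members of a complete system, conjectured by Horn \cite{Horn} and established through the work of Klyachko \cite{K98} and Knutson and Tao \cite{KT}; see \cite{Ful}. A relative counterpart is known when $A$ and $A+E$ are positive definite. In that case $A+E$ has the same eigenvalues as $(I+K)^{1/2}D_r(I+K)^{1/2}$, so Klyachko's theorem on singular values of products \cite{K00} describes its possible spectra. The multiplicative Lidskii theorem of Li and Mathias \cite{LM} applies as well. That theorem covers congruences $Z^*AZ$ of indefinite matrices too, but in terms of the singular values of $Z$. For indefinite $A$ we have instead
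\[
V_r^*(A+E)V_r=|D_r|^{1/2}\bigl(\operatorname{sign}(D_r)+K\bigr)|D_r|^{1/2},
\]
which combines a sum and a product, and the eigenvalues of $K$ do not determine even those of the middle factor. Our aim is to obtain the Horn-type theory in this setting, with no assumption beyond those of \eqref{eq:Ma}. To our knowledge it has not been given before.

In Section 2 we prove Theorem \ref{thm:main}. For $k\le1$, it gives necessary and sufficient conditions on the positive eigenvalues of $A+E$ in terms of $A$ and the eigenvalues of $K$. The conditions turn out not to depend on the sizes of the negative eigenvalues of $A$. We then prove a class of weighted inequalities, Theorem \ref{thm:class}, that treats both signs together. A suitable weight removes the index shift $d$.

In Section 3 we deduce a bound in unitarily invariant norms for $k<1$, show that its constant is optimal, and compare the results with \eqref{eq:Ma}. We do not determine the joint range of the positive and negative eigenvalues; for that we obtain necessary conditions only.

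In Section 4 we transfer the inequalities to singular values of rectangular matrices of any rank.

\medskip
\noindent\textbf{Preliminaries.}
We write $[N]=\{1,\dots,N\}$. For Hermitian $X$, the vector $\lambda(X)$ lists the eigenvalues $\lambda_j(X)$ in decreasing order, and $X\ge Y$ means that $X-Y$ is positive semi-definite. Singular values $\sigma_j$ are also listed in decreasing order. ``Decreasing'' is meant weakly, and vectors are compared entrywise. The 2-norm is $\|\cdot\|$, and $\ui{\cdot}$ is an arbitrary unitarily invariant norm. The Courant--Fischer theorem, Ky Fan's dominance theorem and Jordan--Wielandt matrices can be found in \cite{HJ}.

Let $1\le m\le N$, and let $\cI=\{i_1<\dots<i_m\}$, $\cJ=\{j_1<\dots<j_m\}$, $\cL=\{l_1<\dots<l_m\}$ be subsets of $[N]$. Then $(\cI,\cJ,\cL)$ is a \emph{Horn triple in $[N]$} if $\sum_s(i_s+j_s-l_s)=m(m+1)/2$ and
\[
\sum_{s\in\cI'}i_s+\sum_{s\in\cJ'}j_s\le\sum_{s\in\cL'}l_s+\frac{m'(m'+1)}2
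\]
for every Horn triple $(\cI',\cJ',\cL')$ in $[m]$ whose sets have size $m'<m$. Examples are $(\{i\},\{j\},\{i+j-1\})$ and $(\cI,[m],\cI)$; see \cite[Theorem 2]{Ful}. We will use five published results.

\begin{itemize}
\item[(F1)] (Cauchy; Fan and Pall \cite{FP}.) Let $a\in\mathbb R^{N+e}$ be decreasing. An $N\times N$ Hermitian matrix $Y$ is the leading block of a Hermitian matrix with eigenvalues $a$ if and only if $a_{j+e}\le\lambda_j(Y)\le a_j$ for all $j\in[N]$.

\item[(F2)] (See \cite{Ful} and \cite[Section 2]{BLT}.) Let $(\cI,\cJ,\cL)$ be a Horn triple in $[N]$. All $N\times N$ Hermitian $X,Y$ satisfy
\[
\sum_{l\in\cL}\lambda_l(X+Y)\le\sum_{i\in\cI}\lambda_i(X)+\sum_{j\in\cJ}\lambda_j(Y).
\]
Moreover, for any complete flags $(\mathcal F_h),(\mathcal G_h),(\mathcal H_h)$ of $\mathbb C^N$, indexed by dimension, there is an $m$-dimensional subspace $\mathcal Z$ such that, for all $s\in[m]$,
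\begin{gather*}
\dim(\mathcal Z\cap\mathcal F_{N+1-i_s})\ge m+1-s,\qquad
\dim(\mathcal Z\cap\mathcal G_{N+1-j_s})\ge m+1-s,\\
\dim(\mathcal Z\cap\mathcal H_{l_s})\ge s.
\end{gather*}

\item[(F3)] (Bercovici, Li and Timotin \cite[Proposition 3.2 with Theorem 2.1]{BLT}.) Let $a,b',b'',c',c''\in\mathbb R^N$ be decreasing. Suppose that for every Horn triple in $[N]$,
\[
\sum_{\cL}c'_l\le\sum_{\cI}a_i+\sum_{\cJ}b'_j,\qquad
\sum_{\cL}c''_{N+1-l}\ge\sum_{\cI}a_{N+1-i}+\sum_{\cJ}b''_{N+1-j}.
\]
Then there are Hermitian $X,Y$ such that $\lambda(X)=a$, the vector $\lambda(Y)$ lies entrywise between $b'$ and $b''$, and $\lambda(X+Y)$ lies entrywise between $c'$ and $c''$.

\item[(F4)] (Klyachko \cite{K00}.) Let $a,b,c\in\mathbb R^N$ be positive and decreasing, and let $D=\diag(a)$. There is a Hermitian $H$ with $\lambda(H)=b$ and $\lambda(D^{1/2}HD^{1/2})=c$ if and only if there are Hermitian $X,Y$ with $\lambda(X)=\log a$, $\lambda(Y)=\log b$ and $\lambda(X+Y)=\log c$.

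\item[(F5)] (Fiedler \cite{Fie}.) If $X\ge Y$, then $\det(X-Y)\le\prod_j(\lambda_j(X)-\lambda_j(Y))$. This also follows from Lidskii's theorem and the concavity of the geometric mean.
\end{itemize}

\section{Horn-type relative bounds for eigenvalues}

\subsection{The main Horn-type relative bound}

Our approach is to shrink the negative eigenvalues of $A$ to zero, and to show that the set of attainable positive eigenvalues stays the same during this deformation. Two ideas are borrowed. Horn \cite{Horn} studied sums of Hermitian matrices through the critical points of the eigenvalue map, and Alekseev, Meinrenken and Woodward \cite{AMW} proved (F4) by a deformation argument. The step specific to the present problem is the trace estimate in Step 1 below.

\begin{theorem}\label{thm:main}
Let $A$ be Hermitian with $p\ge1$ positive eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, with $q\ge0$ negative eigenvalues, and with nullity $d\ge0$. Put $r=p+q$, and let $1\ge\kappa_1\ge\dots\ge\kappa_r\ge-1$. Call a Hermitian matrix $E$ admissible if the matrix $K$ in \eqref{eq:K} has eigenvalues $\kappa_1,\dots,\kappa_r$.

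For admissible $E$, the eigenvalues of $A+E$ satisfy $\mu_h\ge0$ for $h\le p$ and $\mu_h\le0$ for $h>p+d$. Moreover, for any $x_1\ge\dots\ge x_{p+d}\ge0$ the following are equivalent.
\begin{itemize}
\item[(a)] There is an admissible $E$ such that $x_h=\max\{\mu_h,0\}$ for all $h\in[p+d]$.
\item[(b)] For every Horn triple $(\cI,\cJ,\cL)$ in $[p]$,
\begin{align}
\prod_{l\in\cL}x_{l+d}&\le\prod_{i\in\cI}\lambda_i\prod_{j\in\cJ}(1+\kappa_j),\label{eq:up}\\
\prod_{l\in\cL}x_{p+1-l}&\ge\prod_{i\in\cI}\lambda_{p+1-i}\prod_{j\in\cJ}(1+\kappa_{r+1-j}).\label{eq:low}
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, $\Gamma=\diag(|\lambda_{p+1}|,\dots,|\lambda_r|)$ and $S=I_p\oplus(-I_q)$. For real $t$ and an $r\times r$ Hermitian matrix $K$, define
\[
G_t=\Lambda^{1/2}\oplus t\,\Gamma^{1/2},\qquad B_t(K)=G_t(S+K)G_t.
\]
When $K$ is given by \eqref{eq:K}, we have $B_1(K)=V_r^*(A+E)V_r$. Let $\Phi_t(K)\in\mathbb R^p$ list the $p$ largest eigenvalues of $B_t(K)$ in decreasing order. It is continuous in $(t,K)$.

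If $\|K\|\le1$, the leading $p\times p$ block of $B_t(K)$ is positive semi-definite and the trailing $q\times q$ block is negative semi-definite. By (F1), $\Phi_t(K)\ge0$ and the other $q$ eigenvalues are non-positive. A second application of (F1), with $t=1$, gives the assertion about the signs of the $\mu_h$. If $\|K\|<1$, the leading block is positive definite, so all entries of $\Phi_t(K)$ are positive.

Let $\cO(\kappa)$ be the compact set of Hermitian matrices with eigenvalues $\kappa$. The main part of the proof is the identity
\begin{equation}\label{eq:key}
\Phi_1(\cO(\kappa))=\Phi_0(\cO(\kappa)).
\end{equation}
This is trivial for $q=0$. We prove it in Steps 1--4, assuming $q\ge1$. Put $\mathcal E=\mathbb C^p\oplus\{0\}\subset\mathbb C^r$.

\medskip
\noindent\textit{Step 1. Let $\|K\|<1$ and $t\in[0,1]$. Suppose that $B_t(K)U=UM$, where $U^*U=I$ and $M$ is diagonal and positive definite. If the range of $X=G_tU$ is invariant under $K$, then it is contained in $\mathcal E$.}

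For $t=0$ this is clear, so let $t>0$. Let $U_1$ consist of the first $p$ rows of $U$, and $U_2$ of the last $q$ rows. We must show that $U_2=0$. By assumption $KX=XT$ for some square matrix $T$. The eigenvalue equation gives $SX+XT=G_t^{-1}UM$. Since $G_t$ commutes with $S$, multiplication by $G_t^{-1}$ yields
\[
SU+UT=G_t^{-2}UM.
\]
With $R=(T+I)M^{-1}$, the two block rows of this equation become
\begin{equation}\label{eq:rows}
U_1R=\Lambda^{-1}U_1,\qquad U_2R=t^{-2}\Gamma^{-1}U_2+2U_2M^{-1}.
\end{equation}
Put $Q=U_2^*U_2$ and $N=U_1^*\Lambda U_1$. Then $0\le Q\le I$, and the first equation in \eqref{eq:rows} gives $NR=U_1^*U_1=I-Q$. Because $K\le I$,
\[
M=U^*G_t(S+K)G_tU\le U^*G_t(S+I)G_tU=2N.
\]
Hence $N$ is positive definite and $N^{-1}\le2M^{-1}$. Using $0\le Q-Q^2\le Q$, we obtain
\[
\tr(QR)=\tr\bigl(QN^{-1}(I-Q)\bigr)=\tr\bigl((Q-Q^2)N^{-1}\bigr)\le2\tr(QM^{-1}).
\]
The second equation in \eqref{eq:rows}, however, gives
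\[
\tr(QR)=t^{-2}\tr(U_2^*\Gamma^{-1}U_2)+2\tr(QM^{-1}).
\]
Thus $\tr(U_2^*\Gamma^{-1}U_2)\le0$, which forces $U_2=0$.

\medskip
\noindent\textit{Step 2. Critical points.}
Let $\|K\|<1$ and $t\in[0,1]$, and suppose that $\nu=\Phi_t(K)$ has distinct entries. These entries are then simple eigenvalues of $B_t(K)$. Therefore the map
\[
(\tau,\Xi)\longmapsto\Phi_\tau(e^{\Xi}Ke^{-\Xi}),\qquad\tau\in\mathbb R,\quad\Xi^*=-\Xi,
\]
is smooth near $(t,0)$. Call $(t,K)$ \emph{regular} if its derivative with respect to $\Xi$ at $(t,0)$ maps onto $\mathbb R^p$. We claim that if $(t,K)$ is not regular, then $K$ has an eigenvector in $\mathcal E$, and
\begin{equation}\label{eq:wall}
\prod_{l\in\cL}\nu_l=\prod_{i\in\cI}\lambda_i\prod_{j\in\cJ}\bigl(1+\lambda_j(K)\bigr)
\end{equation}
for some non-empty sets $\cI,\cL\subset[p]$ and $\cJ\subset[r]$ of equal size. These sets need not form a Horn triple.

Let $u_l$ be a unit eigenvector of $B_t(K)$ for $\nu_l$, and put $y_l=G_tu_l$. The derivative of $\nu_l$ in the direction $\Xi$ is $y_l^*(\Xi K-K\Xi)y_l$. If $(t,K)$ is not regular, there is a non-zero $c\in\mathbb R^p$ such that $Y=\sum_lc_ly_ly_l^*$ satisfies
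\[
\tr\bigl(\Xi(KY-YK)\bigr)=0
\]
for all skew-Hermitian $\Xi$. The choice $\Xi=KY-YK$ shows that $KY=YK$.

Let $\cL=\{l:c_l\ne0\}$, let $U$ have the columns $u_l$ for $l\in\cL$, and put $M=\diag(\nu_l)_{l\in\cL}$ and $X=G_tU$. Since $X^*(S+K)X=M$, the matrix $X$ has full column rank. Its range $\mathcal X$ therefore equals the range of $Y$, which is invariant under $K$. By Step 1, $\mathcal X\subset\mathcal E$. In particular $K$ has an eigenvector in $\mathcal E$.

Now $SX=X$, so $G_t^2(I+K)X=G_tB_t(K)U=XM$. The invertible matrix $I+K$ maps $\mathcal X$ onto itself, and hence so does $G_t^2$. Taking determinants on $\mathcal X$ gives
\[
\det M=\det\bigl(G_t^2|_{\mathcal X}\bigr)\det\bigl((I+K)|_{\mathcal X}\bigr).
\]
Since $G_t^2$ acts as $\Lambda$ on $\mathcal E$, this is a relation of the form \eqref{eq:wall}.

\medskip
\noindent\textit{Step 3. Generic values persist.}
Let $\|K\|<1$. Call a positive vector $\nu\in\mathbb R^p$ \emph{generic for $K$} if its entries are distinct and none of the finitely many relations \eqref{eq:wall} holds. This notion depends only on $\lambda(K)$. For such a $\nu$, consider
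\[
\mathcal T=\{t\in[0,1]:\nu\in\Phi_t(\cO(\lambda(K)))\}.
\]
This set is closed, by continuity and compactness. If $\Phi_t(K')=\nu$ with $\lambda(K')=\lambda(K)$, then $(t,K')$ is regular by Step 2. The implicit function theorem then solves $\Phi_\tau(e^\Xi K'e^{-\Xi})=\nu$ for all $\tau$ near $t$. So $\mathcal T$ is also open in $[0,1]$, and it is either empty or all of $[0,1]$.

\medskip
\noindent\textit{Step 4. Proof of \eqref{eq:key}.}
Fix $t\in\{0,1\}$ and $K\in\cO(\kappa)$. We first approximate $K$ by matrices to which Step 3 applies.

The Hermitian matrices $K'$ for which $\|K'\|<1$ and $\Phi_t(K')$ has distinct entries form an open set that is dense in the closed unit ball. Indeed, Hermitian matrices with simple eigenvalues are dense, and both $K'\mapsto B_1(K')$ and the map sending $K'$ to the leading block of $B_0(K')$ are affine surjections onto spaces of Hermitian matrices.

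The Hermitian matrices with no eigenvector in $\mathcal E$ are dense as well. To see this, perturb a spectral decomposition so that the eigenvalues are distinct and the last row of the unitary factor has no zero entry.

By Step 2, there are therefore matrices $K'$ arbitrarily close to $K$ such that $\|K'\|<1$, the entries of $\Phi_t(K')$ are distinct, and $(t,K')$ is regular. By regularity, the image under $\Phi_t$ of any neighbourhood of $K'$ in $\cO(\lambda(K'))$ contains a non-empty open subset of $\mathbb R^p$. In logarithmic coordinates the non-generic vectors lie in finitely many hyperplanes, so this image contains a vector that is generic for $K'$.

We thus obtain a sequence $K_h\to K$ such that $\|K_h\|<1$ and $\Phi_t(K_h)$ is generic for $K_h$. Step 3 provides $\widetilde K_h$ with
\[
\lambda(\widetilde K_h)=\lambda(K_h),\qquad\Phi_{1-t}(\widetilde K_h)=\Phi_t(K_h).
\]
A limit point $\widetilde K$ of this bounded sequence lies in $\cO(\kappa)$ and satisfies $\Phi_{1-t}(\widetilde K)=\Phi_t(K)$. The two choices of $t$ give the two inclusions in \eqref{eq:key}.

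\medskip
\noindent\textit{Step 5. The kernel.}
We now allow any $q\ge0$. We claim that (a) holds if and only if some $\nu\in\Phi_1(\cO(\kappa))$ satisfies
\begin{equation}\label{eq:inter}
x_{j+d}\le\nu_j\le x_j\qquad(j\in[p]).
\end{equation}
If (a) holds, this follows from (F1) and $\nu\ge0$.

Conversely, let $\nu=\Phi_1(K)$ satisfy \eqref{eq:inter}, with $K\in\cO(\kappa)$. Regard $C=V_rB_1(K)V_r^*$ as an operator on the range of $A$. Split that range orthogonally as $\mathcal R_1\oplus\mathcal R_2$, where $\mathcal R_1$ is spanned by $p$ eigenvectors of $C$ for $\nu_1,\dots,\nu_p$. By (F1), there is a Hermitian operator $C_1$ on $\mathcal R_1\oplus\ker A$ that has eigenvalues $x_1,\dots,x_{p+d}$ and compresses to $C|_{\mathcal R_1}$. Define $E$ by $A+E=C_1\oplus C|_{\mathcal R_2}$. Then $V_r^*(A+E)V_r=B_1(K)$, so $E$ is admissible. Since $C|_{\mathcal R_2}\le0$, statement (a) holds.

By \eqref{eq:key} we may replace $\Phi_1$ by $\Phi_0$ in the claim. We have $\Phi_0(K)=\lambda(\Lambda^{1/2}H\Lambda^{1/2})$, where $H$ is the leading $p\times p$ block of $I+K$, and (F1) describes the blocks that occur. Hence (a) holds if and only if there is a $p\times p$ Hermitian $H$ such that, for all $j\in[p]$,
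\begin{equation}\label{eq:H}
1+\kappa_{j+q}\le\lambda_j(H)\le1+\kappa_j,\qquad
x_{j+d}\le\lambda_j(\Lambda^{1/2}H\Lambda^{1/2})\le x_j.
\end{equation}

\medskip
\noindent\textit{Step 6. The inequalities.}
Suppose that $H$ satisfies \eqref{eq:H}, and put $\nu=\lambda(\Lambda^{1/2}H\Lambda^{1/2})$. Since $H\ge0$, we can apply (F4) to $H+\varepsilon I$ for $\varepsilon>0$. Apply (F2) to the resulting pair $X,Y$ and to $-X,-Y$, exponentiate, and let $\varepsilon\to0$. For every Horn triple in $[p]$ this gives
\[
\prod_{\cL}\nu_l\le\prod_{\cI}\lambda_i\prod_{\cJ}\lambda_j(H),\qquad
\prod_{\cL}\nu_{p+1-l}\ge\prod_{\cI}\lambda_{p+1-i}\prod_{\cJ}\lambda_{p+1-j}(H).
\]
Together with \eqref{eq:H}, these imply \eqref{eq:up} and \eqref{eq:low}.

Conversely, assume (b) and fix $\varepsilon>0$. For $j\in[p]$ put
\[
b'_j=1+\kappa_j+\varepsilon,\quad b''_j=1+\kappa_{j+q}+\delta,\quad
c'_j=x_{j+d}+\delta,\quad c''_j=x_j+\varepsilon.
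\]
When $\delta=0$, statement (b) shows that all Horn triples in $[p]$ satisfy
\[
\prod_{\cL}c'_l<\prod_{\cI}\lambda_i\prod_{\cJ}b'_j,\qquad
\prod_{\cL}c''_{p+1-l}>\prod_{\cI}\lambda_{p+1-i}\prod_{\cJ}b''_{p+1-j}.
\]
These strict inequalities persist for some $\delta\in(0,\varepsilon]$, and then all four vectors are positive. Applying (F3) to the logarithms and then (F4), we get a Hermitian $H_\varepsilon$ with
\[
b''\le\lambda(H_\varepsilon)\le b',\qquad c'\le\lambda(\Lambda^{1/2}H_\varepsilon\Lambda^{1/2})\le c''.
\]
As $\varepsilon\to0$ these matrices stay bounded, and any limit point satisfies \eqref{eq:H}.
\end{proof}

\begin{remark}
Applying Theorem \ref{thm:main} to $-A$ and $-E$ describes the negative eigenvalues of $A+E$. The triples $(\{i\},\{1\},\{i\})$, used for both $A$ and $-A$, give
\[
\mu_{i+d}\le\lambda_i+\kappa_1|\lambda_i|,\qquad\mu_i\ge\lambda_i+\kappa_r|\lambda_i|\qquad(i\in[r]),
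\]
and hence \eqref{eq:Ma}. The omitted case $p=0$ is trivial. There $A+E$ has at most $d$ positive eigenvalues, and they can be chosen freely by letting $E$ act on $\ker A$.
\end{remark}

\subsection{A class of Horn-type relative bounds}

Theorem \ref{thm:main} deals with one sign at a time. We next give inequalities whose index sets may contain eigenvalues of both signs, and we allow other scalings at the same time.

A \emph{weight} for $A$ is a non-negative function $w$ on the spectrum of $A$, not identically zero, such that $|w(x)-w(y)|\le|x-y|$. Given a weight, we extend our notation as follows. Let $r$ be the rank of $w(A)$ and put $d=n-r$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $A$ at which $w$ is non-zero, and let the columns of $V_r$ be corresponding orthonormal eigenvectors. Put
\begin{equation}\label{eq:Kw}
w_i=w(\lambda_i),\quad W=\diag(w_1,\dots,w_r),\quad K=W^{-1/2}V_r^*EV_rW^{-1/2},\quad\kappa_j=\lambda_j(K).
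\end{equation}
For $w(x)=|x|$ this agrees with \eqref{eq:K}.

The proof below combines the monotonicity argument of \cite{VS,DMM} with the Schubert calculus method for eigenvalue inequalities \cite{HR,Ful}. Fiedler's inequality takes the place of the additivity of the trace.

\begin{theorem}\label{thm:class}
Let $A,E$ be Hermitian, let $w$ be a weight for $A$, and let $(\cI,\cJ,\cL)$ be a Horn triple in $[r]$. Write $\bar h=r+1-h$. If $|\kappa_j|\le1$ for all $j\in\cJ$, then
\begin{equation}\label{eq:cu}
\prod_{s=1}^m\Bigl(1-\frac{\mu_{l_s+d}-\lambda_{i_s}}{w_{i_s}}\Bigr)\ge\prod_{s=1}^m(1-\kappa_{j_s}).
\end{equation}
If $|\kappa_{\bar j}|\le1$ for all $j\in\cJ$, then
\begin{equation}\label{eq:cl}
\prod_{s=1}^m\Bigl(1+\frac{\mu_{\bar l_s}-\lambda_{\bar i_s}}{w_{\bar i_s}}\Bigr)\ge\prod_{s=1}^m(1+\kappa_{\bar j_s}).
\end{equation}
In each case all the factors are non-negative.
\end{theorem}

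\begin{proof}
Inequality \eqref{eq:cl} is \eqref{eq:cu} for $-A$, $-E$ and the weight $x\mapsto w(-x)$, so we prove \eqref{eq:cu}. By (F1), $\mu_{l+d}\le\lambda_l(V_r^*(A+E)V_r)$. It therefore suffices to treat the case $d=0$, $A=\diag(\lambda_1,\dots,\lambda_r)$ and $V_r=I$.

We apply (F2) to the following three flags. The space $\mathcal F_{r+1-h}$ is spanned by the coordinate vectors $e_h,\dots,e_r$. The space $\mathcal G_{r+1-h}$ is the image under $W^{-1/2}$ of the span of orthonormal eigenvectors of $K$ for $\kappa_h,\dots,\kappa_r$, so that
\begin{equation}\label{eq:G}
y^*Ey\le\kappa_h\,y^*Wy\qquad(y\in\mathcal G_{r+1-h}).
\end{equation}
The space $\mathcal H_h$ is spanned by orthonormal eigenvectors of $A+E$ for $\mu_1,\dots,\mu_h$. Let $\mathcal Z$ be the resulting subspace. Choosing $z_m,z_{m-1},\dots,z_1$ in this order, we obtain an orthonormal basis of $\mathcal Z$ with $z_s\in\mathcal F_{r+1-i_s}$. Put
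\begin{gather*}
Z=[z_1\ \cdots\ z_m],\qquad A'=\diag(\lambda_{i_s}),\qquad W'=\diag(w_{i_s}),\\
B'=Z^*(A+E)Z,\qquad K'=W'^{-1/2}(B'-A')W'^{-1/2}.
\end{gather*}

We first show that
\begin{equation}\label{eq:comp}
Z^*(A+cW)Z\le A'+cW'\qquad(-1\le c\le1).
\end{equation}
The numbers $f_h=\lambda_h+cw_h$ decrease with $h$, because $w$ is a weight. If $\Pi_h$ is the orthogonal projector onto $\mathcal F_{r+1-h}$, then
\[
A+cW=f_1I-\sum_{h=2}^r(f_{h-1}-f_h)\Pi_h,\qquad\Pi_h\ge\sum_{s:\,i_s\ge h}z_sz_s^*.
\]
Hence $Z^*(A+cW)Z$ is at most the diagonal matrix whose $s$th entry is $f_1-\sum_{h=2}^{i_s}(f_{h-1}-f_h)=f_{i_s}$. This proves \eqref{eq:comp}.

Fix $s$ and take $c=\kappa_{j_s}$. The vectors $u\in\mathbb C^m$ with $Zu\in\mathcal G_{r+1-j_s}$ form a space of dimension at least $m+1-s$. By \eqref{eq:G} and \eqref{eq:comp}, they satisfy $u^*(B'-A')u\le c\,u^*W'u$. The Courant--Fischer theorem gives $\lambda_s(K')\le\kappa_{j_s}$. In the same way, $\dim(\mathcal Z\cap\mathcal H_{l_s})\ge s$ gives $\lambda_s(B')\ge\mu_{l_s}$.

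In particular $K'\le I$, that is, $B'\le A'+W'$. The diagonal of $A'+W'$ is decreasing, so
\[
\mu_{l_s}\le\lambda_s(B')\le\lambda_{i_s}+w_{i_s}.
\]
Thus the factors in \eqref{eq:cu} are non-negative. Finally, by (F5),
\begin{align*}
\prod_sw_{i_s}(1-\kappa_{j_s})&\le\det W'\det(I-K')=\det(A'+W'-B')\\
&\le\prod_s\bigl(\lambda_{i_s}+w_{i_s}-\lambda_s(B')\bigr)\le\prod_s(\lambda_{i_s}+w_{i_s}-\mu_{l_s}).
\end{align*}
Dividing by $\prod_sw_{i_s}$ gives \eqref{eq:cu}.
\end{proof}

\begin{remark}
Theorem \ref{thm:class} does not require $\|K\|\le1$; only the eigenvalues of $K$ that occur in the inequality are restricted. It also contains the absolute Horn inequalities, which appear at first order in $1/c$ when $w\equiv c$ and $c\to\infty$.

The Lipschitz condition cannot be weakened for positive $w$. Indeed, suppose that \eqref{eq:cu} holds for $E=\pm w(A)$ and all triples $(\{i\},\{1\},\{i\})$. Then $\mu_i\le\lambda_i\pm w_i$, and comparing traces forces equality for every $i$. So both sequences $\lambda_i\pm w_i$ are decreasing, which is the Lipschitz condition.
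\end{remark}

The matrix $K$ in \eqref{eq:K} ignores the action of $E$ on $\ker A$, and this causes the shift $d$. A weight that is positive at zero removes the shift, and it can be chosen so that the scale at every non-zero eigenvalue is unchanged.

\begin{corollary}
Let $A\ne0$ and $E$ be Hermitian. Let $\gamma$ be the smallest modulus of a non-zero eigenvalue of $A$, let $\Pi$ be the orthogonal projector onto $\ker A$, and put
\[
\widehat K=(|A|+2\gamma\Pi)^{-1/2}E\,(|A|+2\gamma\Pi)^{-1/2}.
\]
If $\|\widehat K\|\le1$, then \eqref{eq:cu} and \eqref{eq:cl} hold for all Horn triples in $[n]$, with $r=n$, $d=0$, $\lambda_i=\lambda_i(A)$ and $\kappa_j=\lambda_j(\widehat K)$. Here $w_i=|\lambda_i|$ if $\lambda_i\ne0$, and $w_i=2\gamma$ otherwise.
\end{corollary}

\begin{proof}
We have $\bigl|2\gamma-|x|\bigr|\le|x|$ whenever $|x|\ge\gamma$, so this $w$ is a weight.
\end{proof}

\section{Consequences and sharpness of the main results}

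\subsection{Bounds in unitarily invariant norms}

In the notation \eqref{eq:Kw}, define the relative errors
\[
\rho_i=\frac{\dist(\lambda_i,[\mu_{i+d},\mu_i])}{w_i}\qquad(i\in[r]).
\]
When $d=0$, this is simply $\rho_i=|\mu_i-\lambda_i|/w_i$. For $w(x)=|x|$, the bound \eqref{eq:Ma} says precisely that $\max_i\rho_i\le k$. That is the case $|\cI|=1$ of the next theorem. For positive definite $A$ and $w(x)=|x|$, the inequalities of the theorem can also be derived from \cite{LM}; the point here is that they hold for every inertia.

\begin{theorem}\label{thm:norm}
Let $A,E$ be Hermitian, let $w$ be a weight for $A$, and suppose that $k=\|K\|\le1$. Then every non-empty $\cI\subset[r]$ satisfies
\begin{equation}\label{eq:prod}
\prod_{i\in\cI}(1-\rho_i)\ge\prod_{j=1}^{|\cI|}\bigl(1-\sigma_j(K)\bigr).
\end{equation}
If $0<k<1$, then for every unitarily invariant norm,
\begin{equation}\label{eq:norm}
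\ui{\diag(\rho_1,\dots,\rho_r)}\le\frac{-\log(1-k)}{k}\,\ui{K}.
\end{equation}
For each $k\in(0,1)$, no smaller constant is valid for all dimensions and all such norms, even with $w(x)=|x|$.
\end{theorem}

\begin{proof}
Let $\cI_+=\{i\in\cI:\mu_{i+d}>\lambda_i\}$ and $\cI_-=\{i\in\cI:\mu_i<\lambda_i\}$, and let $m_+$ and $m_-$ be their sizes. These sets are disjoint, and $\rho_i=0$ for the remaining $i\in\cI$. Apply \eqref{eq:cu} to $(\cI_+,[m_+],\cI_+)$ and \eqref{eq:cl} to $(\bar\cI_-,[m_-],\bar\cI_-)$, where $\bar\cI_-=\{\bar i:i\in\cI_-\}$, omitting a triple if it is empty. Multiplying the results gives
\[
\prod_{i\in\cI}(1-\rho_i)\ge\prod_{j=1}^{m_+}(1-|\kappa_j|)\prod_{j=1}^{m_-}(1-|\kappa_{r+1-j}|).
\]
Since $m_++m_-\le|\cI|\le r$, the indices of $\kappa$ on the right are distinct, and there are at most $|\cI|$ of them. This proves \eqref{eq:prod}.

Now let $0<k<1$, and put $\varphi(x)=-\log(1-x)$. By convexity, $x\le\varphi(x)\le x\varphi(k)/k$ on $[0,k]$. Hence \eqref{eq:prod} gives
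\[
\sum_{i\in\cI}\rho_i\le\sum_{i\in\cI}\varphi(\rho_i)\le\sum_{j=1}^{|\cI|}\varphi(\sigma_j(K))\le\frac{\varphi(k)}k\sum_{j=1}^{|\cI|}\sigma_j(K),
\]
and \eqref{eq:norm} follows from Ky Fan's dominance theorem.

For optimality, let $\eta=(1-k)^{1/n}$, $A=\diag(1,\eta,\dots,\eta^{n-1})$ and $E=-ke_1e_1^*$. Then $K=E$ and $\mu_i=\eta^i$, so $\rho_i=1-\eta$ for every $i$. The trace norm of $K$ is $k$, while $\sum_i\rho_i=n(1-\eta)\to-\log(1-k)$ as $n\to\infty$.
\end{proof}

\subsection{Comparison to the Weyl-type relative bound}

The gain over \eqref{eq:Ma} can be proportional to the dimension. If $E$ has rank one and $k=1/2$, then \eqref{eq:Ma} gives only $\sum_i\rho_i\le r/2$. Theorem \ref{thm:norm} gives $\sum_i\rho_i\le\log2$, whatever the size and inertia of $A$.

Theorem \ref{thm:main} is sharp for each individual $A$: no further restriction on the positive eigenvalues alone can be deduced from $A$ and $\lambda(K)$. For example, take $A=\diag(4,1,-\beta)$ with $\beta>0$, and $\kappa=(1/2,0,0)$. The bound \eqref{eq:Ma} places $(\mu_1,\mu_2)$ in $[2,6]\times[1/2,3/2]$. Theorem \ref{thm:main} shows that, for every $\beta$, the attainable pairs are exactly those with
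\[
\mu_1\ge4,\qquad\mu_2\ge1,\qquad\mu_1\mu_2\le6.
\]

Theorem \ref{thm:main} has two limits. First, the condition $k\le1$ cannot be dropped. For $A=\diag(1,-\beta)$ and $K=\diag(0,k)$ with $k>1$, we have $\mu_1\ge\beta(k-1)$, which violates \eqref{eq:up} for large $\beta$. Second, the positive and negative eigenvalues cannot in general be prescribed independently. For $A=\diag(1,-1)$ the trace forces $\mu_1+\mu_2=\kappa_1+\kappa_2$. Theorem \ref{thm:class} gives necessary conditions that link the two signs, but we do not claim that they are sufficient.

\section{Relative bounds for singular values}

As in \cite{DMM,Ma}, we pass to singular values through Jordan--Wielandt matrices. The triples $(\{i\},\{1\},\{i\})$ in the next theorem recover \cite[Theorem 4.1]{Ma}. For an $n_1\times n_2$ matrix we set $\sigma_h=0$ when $h>\min\{n_1,n_2\}$.

\begin{theorem}
Let $A$ be an $n_1\times n_2$ matrix of rank $r\ge1$ with thin SVD $A=U_r\Sigma_rV_r^*$, and let $E$ be any $n_1\times n_2$ matrix. Put $d=n_1+n_2-2r$ and $F=\Sigma_r^{-1/2}U_r^*EV_r\Sigma_r^{-1/2}$, and suppose that $k=\|F\|\le1$. Then every Horn triple in $[r]$ satisfies
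\begin{align}
\prod_{l\in\cL}\sigma_{l+d}(A+E)&\le\prod_{i\in\cI}\sigma_i(A)\prod_{j\in\cJ}\bigl(1+\sigma_j(F)\bigr),\label{eq:su}\\
\prod_{l\in\cL}\sigma_{r+1-l}(A+E)&\ge\prod_{i\in\cI}\sigma_{r+1-i}(A)\prod_{j\in\cJ}\bigl(1-\sigma_j(F)\bigr).\label{eq:sl}
\end{align}
If $0<k<1$ and $\theta_i=\dist\bigl(\sigma_i(A),[\sigma_{i+d}(A+E),\sigma_i(A+E)]\bigr)/\sigma_i(A)$, then
\begin{equation}\label{eq:sn}
\ui{\diag(\theta_1,\dots,\theta_r)}\le\frac{-\log(1-k)}k\,\ui{F}
\end{equation}
for every unitarily invariant norm. The constant is optimal in the sense of Theorem \ref{thm:norm}.
\end{theorem}

\begin{proof}
For any matrix $X$, write
\[
\widetilde X=\begin{bmatrix}0&X\\X^*&0\end{bmatrix}.
\]
Its spectrum is symmetric about zero, and $\max\{\lambda_h(\widetilde X),0\}=\sigma_h(X)$. In particular, $\widetilde A$ has $r$ positive eigenvalues, $r$ negative eigenvalues and nullity $d$.

The columns of $U_r\oplus V_r$ form an orthonormal basis of the range of $\widetilde A$, and in this basis $|\widetilde A|$ acts as $\Sigma_r\oplus\Sigma_r$. So the matrix \eqref{eq:K} for the pair $\widetilde A,\widetilde E$ is unitarily similar to $\widetilde F$. Its eigenvalues are $\kappa_j=\sigma_j(F)$ and $\kappa_{2r+1-j}=-\sigma_j(F)$ for $j\in[r]$. Inequalities \eqref{eq:up} and \eqref{eq:low} now become \eqref{eq:su} and \eqref{eq:sl}.

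Next apply Theorem \ref{thm:norm} to $\widetilde A,\widetilde E$ with $w(x)=|x|$. For $i\in[r]$ we have $\sigma_i(A)>0$, so replacing a negative left endpoint by zero does not change the distance that defines $\rho_i$. Thus $\rho_i=\theta_i$, and by symmetry $\rho_{2r+1-i}=\theta_i$. Given a non-empty $\cI\subset[r]$, use \eqref{eq:prod} with the set $\cI\cup\{2r+1-i:i\in\cI\}$. Each $\sigma_j(F)$ occurs twice among the singular values of $\widetilde F$, so taking square roots gives
\[
\prod_{i\in\cI}(1-\theta_i)\ge\prod_{j=1}^{|\cI|}\bigl(1-\sigma_j(F)\bigr).
\]
This implies \eqref{eq:sn} exactly as \eqref{eq:prod} implies \eqref{eq:norm}. In the example that proves optimality in Theorem \ref{thm:norm}, both $A$ and $A+E$ are positive definite, so the same example applies here.
\end{proof}

\end{document}
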